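# Recovering the Edge Dynamics of Bistable Monotone Systems from the Switching Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level sets of the switching function of Sootla, Mauroy and Goncalves collect the control pulses that flip a bistable system with a given convergence time. For monotone systems, they are monotone curves that accumulate on the switching separatrix. We ask what is encoded in the way they accumulate. We consider strongly monotone bistable systems with an additive input, whose remaining fixed points are linearly unstable. The rate at which the level sets approach the separatrix turns out to be, asymptotically, a time series of the dynamics on the basin boundary. For generic kinetics on any strongly connected interaction graph, this series determines, up to conjugacy, the invariant set approached by the threshold trajectory. Conversely, every compact limit set without fixed points of a smooth flow can be encoded in this way after slowing down time. The entropy of the series bounds the number of species from below, so that systems of this class with bounded dimension cannot reproduce all switching functions. For the eight species repressilator, we show that the series is asymptotically periodic.

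## 1. Introduction

A genetic switch (Gardner et al., 2000) is commonly flipped by applying an inducer for a limited time. The magnitude $\mu$ and the length $\tau$ of the pulse are then the only design parameters, and the measurable outcomes are whether the circuit flips and how long it takes to settle. It is natural to ask how much of a large network shows in such experiments.

For monotone systems, Sootla et al. (2016a) showed that successful and unsuccessful pulses are divided by a monotone curve, the *switching separatrix*. Sootla et al. (2016b) added the convergence time to this picture. They defined the *switching function* $r(\mu,\tau)$ through the dominant Koopman eigenfunction and proved that its level sets are monotone as well. Sootla et al. (2018) obtained strict monotonicity under additional assumptions and used it for optimal control. These conclusions are the same for two species as for two hundred. One might therefore expect that pulses cannot tell a large monotone switch from a small one.

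In this paper, we show that they can. We fix $\mu$ and measure the distance $\delta(t)$ between the separatrix and the level set with convergence time $t$. For the class of systems specified in Section 3, we prove three results.

1. The function $-\dot\delta/\delta$ is asymptotic to a continuous observable evaluated along the threshold trajectory, which stays on the basin boundary.
2. For generic kinetics on a prescribed interaction graph, the time series of this observable separate all points of the maximal invariant set in the basin boundary. Hence the convergence times at a single magnitude determine the limit dynamics of the threshold trajectory.
3. These dynamics can be essentially arbitrary. There are switches with $n$ species whose switching function cannot be reproduced, within the class, with fewer than a constant times $n$ species.

The divergence of transients at a basin boundary has a long history. Near the stable manifold of a saddle it is logarithmic, and this makes the Koopman eigenfunction blow up (see e.g. Netto et al., 2026). Gundlach (1997) and Hod and Piran (1997) found that a periodic threshold solution adds a periodic ripple to the scaling law of gravitational collapse. Chaotic *edge states* were found in shear flows by Skufca et al. (2006), and Dabholkar and Barak (2025) locate basin boundaries with Koopman eigenfunctions. To our knowledge, neither a limit theorem for arbitrary edge dynamics nor the inverse problem has been considered.

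Our reconstruction theorem is modeled on those of Takens (1981) and Sauer et al. (1991), and we borrow the dimension count of the latter. It does not follow from them, because the observable cannot be chosen. It is dictated by the vector field, whose perturbations must respect the interaction graph (cf. Joly (2012) for generic observability of the states of a network). We also use the contraction principle for positive matrices of Birkhoff (1957), a linearizing parametrization of strong unstable curves (cf. Hirsch et al., 1977), and the idea of Smale (1976) of placing arbitrary dynamics on an unordered hypersurface.

Section 2 collects the background. Section 3 states the results, and Section 4 applies them to examples. The proofs of the theorems are in the appendices.

## 2. Preliminaries

We study systems
$$\dot x=f(x)+bu,\qquad x\in\mathcal D\subset\mathbb R^n,\quad 0\le u\le\bar\mu,\tag{1}$$
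with $n\ge2$, and write $\phi_t$ for the unforced flow. We use the maximum norm, and $\mathbf 1$ is the vector of ones. The relation $A\asymp B$ means that $A/B$ lies between two positive constants.

*Monotone Systems.* We write $x\preceq y$ if $x_i\le y_i$ for all $i$, $x\prec y$ if moreover $x\ne y$, and $x\ll y$ if all inequalities are strict. A set is *unordered* if it contains no pair $x\prec y$. The field $f$ has the *interaction graph* $G$ if, for $i\ne j$, the derivative $\partial f_i/\partial x_j$ is everywhere positive when $j\to i$ is an edge, and vanishes identically otherwise.

If $G$ is strongly connected, all entries of $D\phi_t(x)$ are positive for $t>0$, and the flow is strongly monotone (Smith, 1995). Each matrix $Df(x)$ then has a simple real *dominant* eigenvalue, whose real part exceeds those of the others, with positive left and right eigenvectors.

*Koopman Operator.* Let such a field be $C^2$ and have a stable hyperbolic fixed point $x^\bullet$ with basin $\mathcal B(x^\bullet)$. Let $-\beta$ be the dominant eigenvalue of $J=Df(x^\bullet)$, with eigenvectors $w,v\gg0$ normalized by $w^T\mathbf 1=w^Tv=1$. The dominant Koopman eigenfunction (cf. Mauroy et al., 2013) is
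$$s(x)=\lim_{t\to\infty}e^{\beta t}w^T(\phi_t(x)-x^\bullet),\qquad x\in\mathcal B(x^\bullet).$$
It is $C^1$, it depends continuously on $(f,x)$, and
$$s\circ\phi_t=e^{-\beta t}s,\qquad \nabla s(x^\bullet)=w,\qquad \phi_t(x)=x^\bullet+e^{-\beta t}\big(s(x)v+o(1)\big).\tag{2}$$
Differentiating the first identity for large $t$ gives $\nabla s\gg0$.

*Limit Sets of Signals.* We equip $C(\mathbb R)$ with locally uniform convergence and the flow of time shifts. The *limit set* of a signal $y$, defined for large $t$, consists of all limits of $y(t_m+\cdot)$ with $t_m\to\infty$. For a compact shift-invariant set $\Omega$, we denote the topological entropy by $h_{\rm top}(\Omega)$ and put
$$\Lambda(\Omega)=\limsup_{T\to\infty}\ \max_{\bar y\in\Omega}\ \frac1T\int_0^T\bar y(t)\,dt .$$
Two flows are *conjugate* if a homeomorphism carries one to the other without changing time.

## 3. Reading the Edge Dynamics from the Level Sets

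We call (1) a *switch* if $b\succ0$, $\mathcal D$ is a box with corners $\underline x\ll\overline x$, and the following hold.

**A1.** The field $f$ is $C^k$, where $2\le k\le\infty$, and has a strongly connected interaction graph $G$.

**A2.** We have $f(\underline x)\gg0$ and $f(\overline x)+\bar\mu b\ll0$.

**A3.** The least and the greatest fixed points, $x^*\ne x^\bullet$, are stable and hyperbolic. Every other fixed point has an eigenvalue with positive real part.

By A1 and A2, the field points into $\mathcal D$ on its boundary, and the trajectories from the two corners converge monotonically to $x^*$ and $x^\bullet$. Hence $\mathcal B(x^\bullet)$ is closed upwards in the order and $\mathcal B(x^*)$ is closed downwards. We define
$$\Gamma=\mathcal D\setminus\big(\mathcal B(x^*)\cup\mathcal B(x^\bullet)\big),\qquad K=\bigcap_{t\ge0}\phi_t(\Gamma).$$
The set $K$ is the largest compact invariant set that contains neither $x^*$ nor $x^\bullet$. Its points satisfy $x^*\ll q\ll x^\bullet$. We make no assumption on the dynamics in $K$ beyond A3.

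For fixed $G,\mathcal D,b,\bar\mu,k$, let $\mathcal F$ be the set of fields satisfying A1–A3. It is open in the space of $C^k$ fields in which $f_i$ depends only on $x_i$ and on the $x_j$ with $j\to i$. In particular, it is a Baire space.

Let $\gamma(\tau)$ be the solution of (1) with $u\equiv\mu$ and $\gamma(0)=x^*$. Sootla et al. (2016b) define the switching function and the convergence time by
$$r(\mu,\tau)=s(\gamma(\tau)),\qquad \mathcal T(\mu,\tau)=\beta^{-1}\ln\big(|r(\mu,\tau)|/\varepsilon\big).$$
We take $\varepsilon=1$, since other values only shift $\mathcal T$. We say that $\mu$ is a *switching magnitude* if $\gamma$ enters $\mathcal B(x^\bullet)$. The next statement is essentially known (cf. Sootla and Mauroy, 2017; Sootla et al., 2018), and is proved along with Theorem 1.

**Proposition 1.** *The set $\Gamma$ is unordered. For a switching magnitude, there is a unique $\tau_c$ such that $p=\gamma(\tau_c)\in\Gamma$. For $\tau>\tau_c$, we have $\gamma(\tau)\in\mathcal B(x^\bullet)$ and $\partial_\tau r>0$. Moreover, $r\to-\infty$ as $\tau\downarrow\tau_c$.*

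We call $\phi_t(p)$ the *threshold trajectory*, and its $\omega$-limit set $\omega_\mu\subseteq K$ the *edge state*.

**Definition 1.** For large $t$, define $\delta(t)>0$ by
$$r(\mu,\tau_c+\delta(t))=-e^{\beta t}.$$
The *spacing function* is $y(t)=-\dot\delta(t)/\delta(t)$. Its limit set is denoted by $\Omega_\mu$.

Thus $\delta(t)$ is the gap, at magnitude $\mu$, between the separatrix and the level set $\mathcal T=t$ next to it. The set $\Omega_\mu$ depends only on the values of $\mathcal T(\mu,\cdot)$ on an arbitrarily short interval to the right of $\tau_c$.

**Theorem 1.** *For every switch there is a continuous function $\rho:K\to(0,\infty)$, depending only on $f$, with the following properties. Define $\Pi:K\to C(\mathbb R)$ by $(\Pi q)(t)=\rho(\phi_t(q))$, and let $\mu$ be a switching magnitude.*

*(i) If $t_m\to\infty$ and $\phi_{t_m}(p)\to q$, then $y(t_m+\cdot)\to\Pi q$. Hence $\Omega_\mu=\Pi(\omega_\mu)$.*

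*(ii) For large $t$, $\delta(t)\asymp\|D\phi_t(p)\|^{-1}$. Uniformly in $q\in K$ and $T\ge0$,*
$$\int_0^T\rho(\phi_t(q))\,dt=\ln\|D\phi_T(q)\|+O(1).$$

*(iii) The number of species satisfies*
$$n\ge1+\frac{h_{\rm top}(\Omega_\mu)}{\Lambda(\Omega_\mu)}.$$

In other words, passing to later level sets amounts to advancing time on the edge state. The map $\Pi$ could still lose information, but our main result says that typically it does not.

**Theorem 2.** *For every strongly connected graph $G$, the map $\Pi$ is injective for all $f$ in a residual subset of $\mathcal F$. For these $f$ and for every switching magnitude, the shift on $\Omega_\mu$ is conjugate to the flow on the edge state $\omega_\mu$.*

No knowledge of $n$, $G$ or $b$ is needed to form $\Omega_\mu$, and no species has to be observed during the transient. Section 4 shows that genericity cannot be dropped. It remains to describe what can be encoded.

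**Theorem 3.** *(i) Let $g$ be a $C^\infty$ vector field and $\ell$ a $C^\infty$ function on $\mathbb R^{n-1}$. Let $z(t)$, $t\ge0$, be a bounded trajectory of $g$, and suppose that $\ell$ takes distinct values at distinct fixed points in its $\omega$-limit set $Z$. For every small $\epsilon>0$, there is a $C^\infty$ switch with $n$ species such that, at $\mu=1$, the shift on $\Omega_\mu$ is conjugate to the flow of $\epsilon g$ on $Z$, and*
$$\ln\delta(t)=-t-\int_0^{\epsilon t}\ell(z(t'))\,dt'+O(1).\tag{3}$$

*(ii) There is $c>0$ with the following property. For every $n$ divisible by $8$, there is a $C^\infty$ switch with $n$ species whose function $r(1,\cdot)$ does not coincide, near $\tau_c$, with the switching function at any fixed magnitude of any switch with fewer than $cn$ species.*

The switches in Theorem 3 have complete interaction graphs. Part (ii) is optimal up to the value of $c$, and its proof shows that the entropy bound in Theorem 1 has the right order in $n$.

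## 4. Examples

*Two and Three Species.* Bounded trajectories of planar cooperative systems converge (Smith, 1995). For $n=2$, Theorem 1 therefore gives $y(t)\to\lambda_u$, the dominant eigenvalue of a fixed point, and we recover the familiar law
$$\mathcal T\sim\lambda_u^{-1}\ln\frac1{\tau-\tau_c}.$$
A law of this form can fail for $n=3$. In Bowen's planar example, a trajectory spirals toward a cycle of two saddles, and the time averages of any continuous function separating the saddles diverge (Takens, 1994). By (3), there is a switch with three species for which $\mathcal T/|\ln(\tau-\tau_c)|$ has no limit.

*Eight Species Generalized Repressilator.* The main example of Sootla et al. (2016b) is
$$\dot x_1=H(x_8)-x_1+u,\qquad \dot x_i=H(x_{i-1})-x_i,\quad i=2,\dots,8,$$
where $H(\xi)=1+100/(1+\xi^2)$. We take $\mathcal D=[1/2,102+\bar\mu]^8$, with $\bar\mu$ large enough for switching. After changing the signs of the even coordinates, A1 and A2 hold and $G$ is a ring.

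The fixed points correspond to the solutions of $H(H(\xi))=\xi$. These are the two-cycle $25\pm\sqrt{574}$, along which the product of the values of $H'$ is $0.0816$, and the solution $\xi_0\in(4.9,5)$ of $H(\xi)=\xi$. At the latter,
$$k_0=|H'(\xi_0)|=\frac{2\xi_0(\xi_0-1)}{1+\xi_0^2}>\sqrt2 .$$
Hence A3 holds, and $K$ contains a single fixed point $x^\circ$. Unstable oscillations of such rings were studied by Strelkowa and Barahona (2010). We show that they govern every threshold pulse.

**Proposition 2.** *For this system and all nearby fields in $\mathcal F$, the edge state at every switching magnitude is a nonconstant periodic orbit.*

*Proof.* We use two facts about monotone rings (Mallet-Paret and Smith, 1990; see also Ben-Avraham et al., 2018). First, the number of cyclic sign changes of a solution of the variational equation, with zeros deleted, does not increase. Second, a compact $\omega$-limit set is a fixed point, a periodic orbit, or a set of fixed points with connecting orbits.

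Since $\gamma'(\tau_c)\gg0$, the vector $f(p)=\gamma'(\tau_c)-\mu e_1$ is nonzero and lies in the closed cone $\mathcal C$ of vectors with at most two cyclic sign changes. Thus $f\in\mathcal C$ on the closure of the threshold trajectory. If $\omega_\mu$ is not a nonconstant periodic orbit, this closure contains a nonconstant trajectory converging to $x^\circ$. Its normalized velocity accumulates at a unit vector of $\mathcal C$ in the stable subspace of $x^\circ$.

The Jacobian at $x^\circ$ is $-I$ plus $k_0$ times the cyclic shift. As $k_0>\sqrt2$, it is hyperbolic, and its stable subspace is the orthogonal complement of the trigonometric polynomials of degree at most one, sampled at $\pi i/4$. The signs of the nonzero entries of any vector in $\mathcal C$ are matched by such a polynomial. So the stable subspace meets $\mathcal C$ only at zero, a contradiction. The last property persists under small perturbations. ∎

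Consequently, $\Omega_\mu$ consists of the shifts of one periodic function, whose mean is the largest Floquet exponent of the orbit. For generic rings near the repressilator, this function has the same minimal period as the orbit. No switch with two species has such a switching function.

We have not proved that the periodic function is nonconstant for the nominal parameters, where $\Pi$ is in fact not injective. Indeed, the rotation $R$ of the ring by two species preserves $f$ and $s$. By Lemma A.3(a) below, it maps $\sigma_q$ to $\sigma_{Rq}$ up to a linear change of parameter, so that $\Pi\circ R=\Pi$. However, $Rq\ne q$ on the periodic orbit, because $f(q)$ has exactly two cyclic sign changes there, while an $R$-invariant vector has none or eight.

## 5. Conclusion

The level sets of the switching function have a simple shape, but their spacing records the dynamics on the basin boundary. For generic strongly monotone switches, this record determines the edge state, and it can rule out models of low dimension.

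The results are asymptotic. Observing the edge dynamics for a time $t$ requires an exponentially fine resolution of the pulse length, and we give no estimates in the presence of noise. The best constant in Theorem 3(ii) and the extension to eventually monotone systems remain open.

## References

Ben-Avraham, T., Sharon, G., Zarai, Y., and Margaliot, M. (2018). Dynamical systems with a cyclic sign variation diminishing property. arXiv:1807.02779.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85.

Dabholkar, K.V. and Barak, O. (2025). Finding separatrices of dynamical flows with deep Koopman eigenfunctions. arXiv:2505.15231.

Gardner, T.S., Cantor, C.R., and Collins, J.J. (2000). Construction of a genetic toggle switch in *Escherichia coli*. *Nature*, 403.

Gundlach, C. (1997). Understanding critical collapse of a scalar field. *Phys. Rev. D*, 55.

Hirsch, M.W., Pugh, C.C., and Shub, M. (1977). *Invariant Manifolds*. Springer.

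Hod, S. and Piran, T. (1997). Fine structure of Choptuik's mass-scaling relation. *Phys. Rev. D*, 55.

Joly, R. (2012). Observation and inverse problems in coupled cell networks. *Nonlinearity*, 25.

Katok, A. and Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

Mallet-Paret, J. and Smith, H.L. (1990). The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations*, 2.

Mauroy, A., Mezić, I., and Moehlis, J. (2013). Isostables, isochrons, and Koopman spectrum for the action-angle representation of stable fixed point dynamics. *Physica D*, 261.

Netto, M., Kale, A., Odunlami, B.G., and Bernstein, A. (2026). Learn locally, extend globally: Koopman eigenfunctions and the basin of attraction. arXiv:2611.18896.

Sauer, T., Yorke, J.A., and Casdagli, M. (1991). Embedology. *J. Stat. Phys.*, 65.

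Skufca, J.D., Yorke, J.A., and Eckhardt, B. (2006). Edge of chaos in a parallel shear flow. *Phys. Rev. Lett.*, 96, 174101.

Smale, S. (1976). On the differential equations of species in competition. *J. Math. Biol.*, 3.

Smith, H.L. (1995). *Monotone Dynamical Systems*. AMS.

Sootla, A., Oyarzún, D., Angeli, D., and Stan, G.-B. (2016a). Shaping pulses to control bistable systems: Analysis, computation and counterexamples. *Automatica*, 63.

Sootla, A., Mauroy, A., and Goncalves, J. (2016b). Shaping pulses to control bistable monotone systems using Koopman operator. arXiv:1605.06252.

Sootla, A. and Mauroy, A. (2017). Geometric properties of isostables and basins of attraction of monotone systems. arXiv:1705.02853.

Sootla, A., Mauroy, A., and Ernst, D. (2018). An optimal control formulation of pulse-based control using Koopman operator. *Automatica*, 91. arXiv:1707.08462.

Strelkowa, N. and Barahona, M. (2010). Switchable genetic oscillator operating in quasi-stable mode. *J. R. Soc. Interface*, 7.

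Takens, F. (1981). Detecting strange attractors in turbulence. *Lecture Notes in Math.*, 898.

Takens, F. (1994). Heteroclinic attractors: time averages and moduli of topological conjugacy. *Bol. Soc. Brasil. Mat.*, 25.

## Appendix A. Proof of Theorem 1

Let $M_t(x)=D\phi_t(x)$, and let $a_t(x)$ be the first entry of $M_t(x)\mathbf 1$. The letters $c,C,\kappa$ denote positive constants that may change from line to line.

The entries of $M_1(x)$ lie between two positive constants, and so do those of $M_t(x)\mathbf 1$ for $t\le1$. It follows that
$$M_t(x)\mathbf 1\asymp a_t(x)\mathbf 1,\qquad \|M_t(x)\|\asymp a_t(x),\qquad a_{t+t'}(x)\asymp a_t(x)\,a_{t'}(\phi_t(x)).\tag{A.1}$$

Given a vector $z$, let $I_t$ be the smallest interval containing the ratios $(M_tz)_i/(M_t\mathbf 1)_i$. The ratios at time $t+t'$ are weighted averages of those at time $t$, and for $t'=1$ the weights are bounded below. So the intervals $I_t$ are nested and have length at most $Ce^{-\kappa t}|z|$. In particular,
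$$0\in I_t\quad\Longrightarrow\quad |M_t(x)z|\le Ce^{-\kappa t}a_t(x)|z|.\tag{A.2}$$

**Lemma A.1.** *We have $a_t(x)\ge ce^{\kappa t}$ on $\Gamma$, and $\Gamma$ is unordered.*

*Proof.* Suppose that $a_t(x)$ is bounded for some $x\in\Gamma$. If $f(\phi_t(x))\succeq0$ or $f(\phi_t(x))\preceq0$ for some $t$, the trajectory is eventually monotone and converges. Otherwise, (A.2) with $z=f(x)$ shows that its speed decays exponentially, and again it converges.

The limit $q$ is a fixed point in $\Gamma$, so $a_T(q)\to\infty$ by A3. For a suitable $T$, (A.1) then gives $a_{t+T}(x)\ge2a_t(x)$ for all large $t$, a contradiction.

Thus $a_t(x)$ is unbounded for every $x\in\Gamma$. By compactness and (A.1), there is $T_0$ such that each $x\in\Gamma$ has a time $T\in[1,T_0]$ with $a_{T+t}(x)\ge2a_t(\phi_T(x))$ for all $t\ge 0$. Iteration gives the exponential bound.

If $x\prec x'$ are in $\Gamma$, then the segment between them is in $\Gamma$. Integrating $M_t$ along it shows that $|\phi_t(x')-\phi_t(x)|\to\infty$, which is impossible. ∎

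By (A.1), on $\Gamma$ we also have $a_t\le Ce^{-\kappa(T-t)}a_T$ for $t\le T$, and hence $\int_0^Ta_t\,dt\le Ca_T$.

**Lemma A.2.** *Let $x\in\Gamma$, $x+h\in\mathcal D$ and $a_T(x)|h|\le R$. For $t\le T$, with $a_t=a_t(x)$ and $C$ depending on $R$,*
$$|\phi_t(x+h)-\phi_t(x)|\le Ca_t|h|,\qquad \|M_t(x+h)\|\le Ca_t,\qquad \|D^2\phi_t(x+h)\|\le Ca_t^2 .$$

*Proof.* The transition matrix of the variational equation along $\phi_t(x)$, from time $t'$ to time $t$, has norm at most $Ca_t/a_{t'}$. By variation of constants, $e(t)=|\phi_t(x+h)-\phi_t(x)|/a_t$ satisfies
$$e(t)\le C_1|h|+C_1\int_0^ta_{t'}\,e(t')^2\,dt' .$$
Hence $e(t)\le2C_1|h|$ as long as $|h|\int_0^ta_{t'}\,dt'$ is below a small constant. This is so up to a time within a bounded distance of $T$, and Gronwall's inequality covers the remaining interval. The first estimate follows.

By that estimate, the difference of the Jacobians along the two trajectories has a bounded integral over $[0,T]$. Gronwall's inequality then bounds the transition matrix along $\phi_t(x+h)$ by $Ca_t/a_{t'}$ as well. Finally, the second variational equation gives
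$$\|D^2\phi_t(x+h)\|\le C\int_0^t\frac{a_t}{a_{t'}}\,a_{t'}^2\,dt'\le Ca_t^2 .\qquad∎$$

Membership in a basin is an open condition in $(f,x)$. Hence the pairs $(f,x)$ with $x\in\Gamma$ form a closed subset of $\mathcal F\times\mathcal D$, and so do those with $x\in K$. The compactness arguments above therefore give constants that are uniform for $f$ in compact subsets of $\mathcal F$.

**Lemma A.3.** *There are $C^1$ curves $\sigma_q:\mathbb R\to\mathcal D$, $q\in K$, with $\sigma_q(0)=q$ and the following properties.*

*(a) Let $T_m\to\infty$, $x_m\in\Gamma$, $x_m+h_m\in\mathcal D$ and $\phi_{T_m}(x_m)\to q$. If $a_{T_m}(x_m)|h_m|$ is bounded and $(M_{T_m}(x_m)h_m)_1\to\theta$, then $\phi_{T_m}(x_m+h_m)\to\sigma_q(\theta)$.*

*(b) For $t\ge0$, $\phi_t(\sigma_q(\theta))=\sigma_{\phi_t(q)}(\hat a_t(q)\theta)$, where $\hat a_t(q)\asymp a_t(q)$.*

*(c) Everywhere, $\sigma_q'\gg0$ and $\sigma_q\ll x^\bullet$.*

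*(d) The curves of distinct points are disjoint.*

*(e) Both $\sigma_q(\theta)$ and $\sigma_q'(\theta)$ are continuous in $(f,q,\theta)$. For some $\nu>0$, $\sigma_q(\theta)$ is $\nu$-Hölder in $q$, uniformly in $|\theta|\le1$.*

*Proof.* Put $\psi_S(x,\theta)=\phi_S(x+\theta\mathbf 1/a_S(x))$. This is defined for bounded $\theta$, large $S$, and $x$ near $K$. Let $x,h,T$ be as in Lemma A.2, and for $S\le T$ put $x'=\phi_{T-S}(x)$ and $\theta=(M_T(x)h)_1$. We claim that, whenever the right side is defined,
$$\phi_T(x+h)=\psi_S(x',\theta)+O(e^{-\kappa S/2}).\tag{A.3}$$

Set $x''=\phi_{S/2}(x')$, $A=a_{S/2}(x'')$ and $h'=\theta\mathbf 1/a_S(x')$. By Lemma A.2 and Taylor's formula, the points $\phi_{T-S/2}(x+h)$ and $\phi_{S/2}(x'+h')$ are within $O(1/A)$ of $x''$, and they differ by
$$M_{S/2}(x')z+O(A^{-2}),\qquad z=M_{T-S}(x)h-h' .$$
Here $|z|\le C/a_S(x')$ and $(M_S(x')z)_1=0$. Thus $0\in I_S\subseteq I_{S/2}$, and (A.2) bounds the difference by $Ce^{-\kappa S/2}/A$. Within distance $O(1/A)$ of $x''$, the map $\phi_{S/2}$ is $CA$-Lipschitz by Lemma A.2. This proves (A.3).

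Write $q_S=\phi_{-S}(q)$. By (A.3), the limit
$$\sigma_q(\theta)=\lim_{S\to\infty}\psi_S(q_S,\theta)$$
exists, with error $O(e^{-\kappa S/2})$ on bounded intervals. The second derivatives in $\theta$ are bounded by Lemma A.2, so the first derivatives also converge uniformly. This gives the continuity in (e).

The map $q\mapsto\psi_S(q_S,\theta)$ is $Ce^{L_0S}$-Lipschitz for some $L_0$, by Gronwall's inequality. Balancing $e^{L_0S}|q-q'|$ against $e^{-\kappa S/2}$ gives the Hölder estimate.

For (a), apply (A.3) with $S$ fixed, observe that $\phi_{T_m-S}(x_m)\to q_S$, and let $S\to\infty$. Property (b) follows from (a), with $\hat a_t(q)=(M_t(q)\sigma_q'(0))_1$, because $\sigma_q'(0)\asymp\mathbf 1$.

Property (c) holds for small $|\theta|$, uniformly in $q$. It extends to all $\theta$ through the identity
$$\sigma_q(\theta)=\phi_T\big(\sigma_{q_T}(\theta/\hat a_T(q_T))\big).$$

For (d), suppose that $\sigma_q$ meets $\sigma_{q'}$. The same identity and the injectivity of $\phi_T$ give
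$$|q_T-q_T'|\le C/a_T(q_T)+C/a_T(q_T').$$
By symmetry, we may assume that $a_T(q_T)\le a_T(q_T')$ along a sequence $T\to\infty$. Applying (a) along a subsequence, with $h=q_T'-q_T$, we get $q'=\sigma_q(\theta)$ for some $\theta$. Since $\Gamma$ is unordered, (c) forces $\theta=0$. ∎

*The observable.* For $\theta>0$, the point $\sigma_q(\theta)$ lies strictly between $q$ and $x^\bullet$, and hence in $\mathcal B(x^\bullet)$. Thus $s\circ\sigma_q$ is negative on $(0,\infty)$ and has a positive derivative. By (b) and (2), it tends to $-\infty$ at $0$ and to $0$ at $\infty$. We may therefore define $\vartheta_q(t)>0$ and $\rho(q)$ by
$$s\big(\sigma_q(\vartheta_q(t))\big)=-e^{\beta t},\qquad \rho(q)=\frac{\beta}{\theta\,(s\circ\sigma_q)'(\theta)}\bigg|_{\theta=\vartheta_q(0)} .$$
The function $\rho$ is positive and continuous, and $\vartheta$ is continuous in $(f,q,t)$. Property (b) gives $\vartheta_{\phi_t(q)}(t')=\hat a_t(q)\,\vartheta_q(t+t')$ for $t\ge0$. Consequently,
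$$\rho(\phi_t(q))=-\frac{d}{dt}\ln\vartheta_q(t)\quad(t\in\mathbb R),\qquad \vartheta_q(t)\asymp\frac1{a_t(q)}\quad(t\ge0).\tag{A.4}$$

*Proof of Proposition 1 and Theorem 1.* The velocity $\gamma'$ solves the variational equation with initial value $\mu b\succ0$, so $\gamma'(\tau)\gg0$ for $\tau>0$. Hence $\gamma$ meets the unordered set $\Gamma$ exactly once, lies in $\mathcal B(x^\bullet)$ afterwards, and $\partial_\tau r>0$. Put
$$d_t=(M_t(p)\gamma'(\tau_c))_1\asymp a_t(p),\qquad \Sigma_t(\theta)=\phi_t\big(\gamma(\tau_c+\theta/d_t)\big).$$
Let $t_m\to\infty$ and $\phi_{t_m}(p)\to q$. By Lemma A.3(a), $\Sigma_{t_m}\to\sigma_q$ pointwise. By Lemma A.2, the second derivatives are bounded on bounded intervals, so the convergence is $C^1$ there. For $\theta>0$, we have
$$s(\Sigma_t(\theta))=e^{-\beta t}\,r(\mu,\tau_c+\theta/d_t).$$
It follows that $r\to-\infty$ as $\tau\downarrow\tau_c$, and that $\theta_t=d_t\delta(t)$ satisfies $\theta_{t_m}\to\vartheta_q(0)$. Differentiating the definition of $\delta$ gives
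$$y(t)=\frac{\beta}{\theta_t\,(s\circ\Sigma_t)'(\theta_t)},$$
whence $y(t_m)\to\rho(q)$.

Applying this to $t_m+t_m'$, for any convergent sequence $t_m'$, proves (i). Every sequence of times tending to infinity has a subsequence as above, so $\theta_t\asymp1$. Together with (A.4), this proves (ii).

For (iii), let $A_T=\max_{\omega_\mu}a_T$. By (ii), $\limsup T^{-1}\ln A_T=\Lambda(\Omega_\mu)$. By Lemma A.2, points of $\omega_\mu$ at distance at most $\epsilon/A_T$ stay within $C\epsilon$ of each other during $[0,T]$.

Since $\Gamma$ is unordered, its projection onto $\mathbf 1^\perp$ is bi-Lipschitz. So $\omega_\mu$ is covered by $O((A_T/\epsilon)^{n-1})$ sets of diameter $\epsilon/A_T$, and the entropy of the flow on $\omega_\mu$ is at most $(n-1)\Lambda(\Omega_\mu)$. Entropy does not increase under the factor map $\Pi$. ∎

## Appendix B. Proof of Theorem 2

For $l\ge1$, let
$$P_l=\{(q,q')\in K^2:\ |q-q'|\ge1/l,\ |f(q)|\ge1/l\},$$
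and let $\mathcal O_l$ be the set of $f\in\mathcal F$ such that $\Pi q\ne\Pi q'$ on $P_l$. By (A.4), $\Pi q=\Pi q'$ if and only if $\vartheta_q/\vartheta_{q'}$ is constant. This is a closed condition in $(f,q,q')$, so $\mathcal O_l$ is open.

We prove density by perturbing $f$ only near the target state, away from the dynamics to be reconstructed.

**Lemma B.1.** *Let $f\in\mathcal F$, let $\xi$ satisfy $q\ll\xi\ll x^\bullet$ for all $q\in K$, and put $\mathcal N=\{x\in\mathcal D:x\preceq\xi\}$. Then $f$ is a limit of fields in $\mathcal O_l$ that coincide with $f$ on $\mathcal N$.*

*Proof.* All perturbations below are small and vanish on $\mathcal N$ and at $x^\bullet$. The perturbed set $K$ stays in $\mathcal N$, so it is unchanged, by its description as a largest invariant set. The set $P_l$ is then unchanged too. So is $\sigma_q(\theta)$ for $0\le\theta\le\theta_0$, with $\theta_0\le1$ small, because the trajectories defining it stay in $\mathcal N$ by Lemma A.2.

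*Step 1: a condition on the Jacobian.* Fix an edge $j\to i$, and put $\pi x=(x_i,x_j)$ and $L(z)=v_jz_i-v_iz_j$. We first arrange that
$$w^Tz=0\ \text{ and }\ L(e^{tJ}z)\equiv0\quad\Longrightarrow\quad z=0.\tag{B.1}$$
This is a rank condition. It holds if $L$ annihilates no eigenvector of a non-dominant eigenvalue. The vectors $v,w$ are analytic on the convex set of matrices with positive entries on the edges of $G$ and zeros at the other off-diagonal positions. So (B.1) holds on a dense subset of this set as soon as it holds at one point.

Take a spanning tree of $G$ directed toward $i$ and containing $j\to i$. Consider the matrix with ones on the edges of the tree and with distinct diagonal entries $d_1,\dots,d_n$, of which $d_j$ is the largest. The eigenvector $z$ of $d_m$ is supported on the path from $m$ to $i$, and $z_i\ne0$. The ratio $z_j/z_i$ is $d_m-d_i$ if this path contains $j$, and zero otherwise. Hence the ratio of the dominant eigenvector differs from all the others. This persists when small positive entries are put on the remaining edges, which gives the required point.

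Any small change of $J$ by a matrix $E$ supported on the diagonal and the edges is achieved by adding $\chi_m(x_m)\,(E(x-x^\bullet))_m$ to each $f_m$. Here $\chi_m$ is smooth, equals one near $x_m^\bullet$, and vanishes on $(-\infty,\xi_m]$. We may thus assume (B.1).

*Step 2: one edge distinguishes trajectories.* Consider finitely many forward trajectories $x^m(t)\ll x^\bullet$ in $\mathcal B(x^\bullet)$, the first of which is disjoint from the others. We claim that, for some arbitrarily large $t$, the point $\pi x^1(t)$ lies on none of the other projected trajectories.

Shift the times so that $s(x^m(t))=-e^{-\beta t}$. By (2),
$$x^m(t)=x^\bullet-e^{-\beta t}(v+o(1)),\qquad \dot x^m(t)=\beta e^{-\beta t}(v+o(1)).\tag{B.2}$$
For $m\ge2$, the difference $z^m=x^1-x^m$ is nonzero and solves a linear equation whose matrix tends to $J$. Since the values of $s$ agree, $w^Tz^m=o(|z^m|)$.

Choose a sequence of times tending to infinity along which every $z^m/|z^m|$ converges, say to $\hat z^m$. Then $w^T\hat z^m=0$. By (B.1), none of the analytic functions $L(e^{t\,J}\hat z^m)$ vanishes identically. Delaying the sequence by a suitable constant, we obtain times $t\to\infty$ at which
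$$|L(z^m(t))|\ge c\,|z^m(t)|\quad\text{for all } m\ge2.\tag{B.3}$$

Suppose that $\pi x^1(t)=\pi x^m(t')$ for infinitely many of these $t$, with $t'$ depending on $t$. Then $t'\to\infty$, and (B.2) gives $t'-t\to0$. Therefore
$$\pi z^m(t)=\int_t^{t'}\pi\dot x^m=(t'-t)\,\beta e^{-\beta t}(\pi v+o(1)).$$
Since $L(v)=0$, this contradicts (B.3), and the claim follows.

It provides a smooth bump function $g\ge0$ on $\mathbb R^2$ such that $g\circ\pi$ vanishes on $\mathcal N$, near $x^\bullet$ and on the other trajectories, but not identically on $x^1$.

*Step 3: independent variations.* For finitely many such bumps, let
$$f^\alpha=f+\sum_m\alpha_m\,(g_m\circ\pi)\,e_i .$$
For small $\alpha$, this field is in $\mathcal F$. On compact subsets of $\mathcal B(x^\bullet)$, its eigenfunction is $s^\alpha=e^{\beta T}s\circ\phi^\alpha_T$ with $T$ large, which is $C^1$ in $(\alpha,x)$. Differentiating $e^{\beta t}s(\phi_t^\alpha(x))$ in time, we find
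$$\frac{\partial s^\alpha(x)}{\partial\alpha_m}\bigg|_{\alpha=0}=\int_0^\infty e^{\beta t}\,\frac{\partial s}{\partial x_i}(\phi_t(x))\;g_m(\pi\phi_t(x))\,dt.\tag{B.4}$$

Fix an integer $N>2n/\nu$ and a pair $(q,q')\in P_l$. Choose times $t_0<\dots<t_N$ so large that $\vartheta(t_0)<\theta_0/2$ on all of $K$. Choose them so close together that the points $\phi_{t_m}(q)$ are distinct and differ from all $\phi_{t_{m'}}(q')$. This is possible because $f(q)\ne0$ and $q\ne q'$.

The forward trajectory of $\sigma_q(\vartheta_q(t_m))$ crosses $\{s=-1\}$ on the curve $\sigma_{\phi_{t_m}(q)}$, and similarly for $q'$. By Lemma A.3(d), each of the trajectories associated with $q$ is therefore disjoint from the other $2N+1$. For $m=1,\dots,N$, Step 2 gives a bump $g_m$ that meets only the $m$-th of them. Define $\Psi\in\mathbb R^N$ by
$$\Psi_m(\alpha,q,q')=\ln\frac{\vartheta^\alpha_q(t_m)}{\vartheta^\alpha_{q'}(t_m)}-\ln\frac{\vartheta^\alpha_q(t_0)}{\vartheta^\alpha_{q'}(t_0)} .$$
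If the field $f^\alpha$ has $\Pi q=\Pi q'$, then $\Psi=0$.

Each value of $\vartheta^\alpha$ above solves $s^\alpha(\sigma(\theta))=-e^{\beta t}$ on an unperturbed part of a curve $\sigma$. By the implicit function theorem and Lemma A.3(e), $\partial_\alpha\Psi$ is continuous and $\Psi$ is $\nu$-Hölder in the pair. By (B.4), at $\alpha=0$ and at the chosen pair, $\partial_\alpha\Psi$ is diagonal and invertible.

*Step 4: dimension count.* Cover $P_l$ by finitely many compact neighborhoods $U$, on each of which the corresponding derivative is close to a fixed invertible matrix. Use all their bumps at once, with $\alpha$ in a small closed cube. For a given $U$, write $\alpha=(\alpha',\alpha'')$, where $\alpha'\in\mathbb R^N$ corresponds to its own bumps. On $U$,
$$|\Psi(\alpha_1',\alpha'',q,q')-\Psi(\alpha_2',\alpha'',q,q')|\ge c\,|\alpha_1'-\alpha_2'| .$$
Hence, for fixed $\alpha''$, the values of $\alpha'$ at which $\Psi$ vanishes somewhere on $U$ form a $\nu$-Hölder image of a subset of $\mathbb R^{2n}$. This image has Hausdorff dimension at most $2n/\nu<N$, and so has measure zero. By Fubini's theorem, $f^\alpha\in\mathcal O_l$ for almost every small $\alpha$. ∎

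*Proof of Theorem 2.* Let $\mathcal O_0$ be the open set of fields whose fixed points are nondegenerate and, in $K$, have distinct dominant eigenvalues. We check that it is dense.

By Sard's theorem, adding a small constant vector makes all fixed points nondegenerate, and thus finite in number. Suppose that two of them, $q$ and $q'$, have $q_i\ne q_i'$. Add to $f_i$ a small function of $x_i$ that vanishes at the $i$-th coordinates of all fixed points, has positive derivative at $q_i$, and has zero derivative at $q_i'$. This raises the dominant eigenvalue at $q$ and leaves the one at $q'$ unchanged. Finitely many such steps give a field in $\mathcal O_0$.

Now let $f$ belong to the residual set $\bigcap_{l\ge0}\mathcal O_l$, and let $q\ne q'$ be in $K$. If one of them is not fixed, then $\Pi q\ne\Pi q'$, since the pair, suitably ordered, lies in some $P_l$. If both are fixed, then $\Pi q$ and $\Pi q'$ are the constants given by their dominant eigenvalues, by Theorem 1(ii), and these differ.

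Thus $\Pi$ is a continuous injection on the compact set $K$, and it carries the flow to the shift. Theorem 1(i) completes the proof. ∎

## Appendix C. Proof of Theorem 3

Let $Q=\mathbf 1\mathbf 1^T/n$. We first show that a threshold pulse can be aimed at a prescribed trajectory.

**Lemma C.1.** *Let $F$ be a $C^\infty$ field on $\mathbb R^n$ such that all entries of $DF$ lie between two positive constants, and let $x_0$ have a bounded forward trajectory. There are $\eta>0$ and a $C^\infty$ switch with the following properties. The magnitude $\mu=1$ is switching, $p=\eta x_0$, and $f(x)=\eta F(x/\eta)$ near the closure of the threshold trajectory. Moreover, $f\in\mathcal O_l$ for all $l\ge1$.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Replace $F$ by
$$F+\chi(\epsilon_1\ln\|x\|_2)\,(Qx-F).$$
The new Jacobian is within $O(\epsilon_1)$ of a convex combination of $DF$ and $Q$. Taking $\epsilon_1$ small, we may thus assume that $F(x)=Qx$ outside a ball.

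Let $\varphi$ be a smooth scalar function that vanishes on a large interval, which contains the coordinates of the trajectory of $x_0$, and equals $\xi^3$ for large $|\xi|$. On $\mathcal D=[-2,2]^n$, put
$$f_i(x)=\eta F_i(x/\eta)-\eta^3\varphi(x_i/\eta).$$
As $\eta\to0$, this field converges uniformly to $f^0_i(x)=(Qx)_i-x_i^3$, and it equals $f^0$ near $\pm\mathbf 1$.

The zeros of $f^0$ are $0$ and the stable hyperbolic points $\pm\mathbf 1$. So all zeros of $f$ other than $\pm\mathbf 1$ are close to $0$. There $Df\,\mathbf 1\gg0$, which makes the dominant eigenvalue positive. Thus A1–A3 hold with $\bar\mu=1$ and any $b$ close to $\mathbf 1$.

The solution of $\dot x=f^0(x)+\mathbf 1$ from $-\mathbf 1$ has the form $\xi(t)\mathbf 1$ and reaches $0$ at some time $\tau_0$. The derivative of this endpoint with respect to $b$ is
$$\int_0^{\tau_0}\exp\Big(\int_t^{\tau_0}\big(Q-3\xi(t')^2I\big)\,dt'\Big)\,dt,$$
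which is positive definite. The endpoint map of $f$ converges uniformly to that of $f^0$. By Brouwer's theorem, for small $\eta$ there is $b$ close to $\mathbf 1$ for which the endpoint is $\eta x_0$. The trajectory of this point stays near $0$, so it lies in $\Gamma$, and $p=\eta x_0$.

Finally, choose $\xi\ll\mathbf 1$ in Lemma B.1 so close to $\mathbf 1$ that $\mathcal N$ contains a neighborhood of $K$ and of the threshold trajectory. It then contains $\gamma([0,\tau_0])$ as well. The nearby fields that equal $f$ on $\mathcal N$ form a Baire space, and they all have the same threshold trajectory. Each $\mathcal O_l$, $l\ge1$, is open and dense in this space by Lemma B.1, so we can choose a field in all of them. ∎

*Proof of Theorem 3.* (i) Identify $\mathbb R^{n-1}$ with $\mathbf 1^\perp$ and write $x=z+\zeta\mathbf 1$. Cut off $g$ and $\ell$ outside a large ball. Let $\chi_0$ be a smooth, compactly supported function that equals one near $0$, and put
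$$F_\epsilon(x)=Qx+\epsilon\,\chi_0(\zeta)\,\big(g(z)+\ell(z)\,\zeta\mathbf 1\big).$$
Since $DF_\epsilon=Q+O(\epsilon)$, Lemma C.1 applies with $x_0=z(0)$.

The hyperplane $\zeta=0$ is invariant and carries the flow of $\epsilon g$. On it, $DF_\epsilon\mathbf 1=(1+\epsilon\ell)\mathbf 1$. Therefore
$$a_t(p)=\exp\Big(t+\int_0^{\epsilon t}\ell(z(t'))\,dt'\Big),$$
and Theorem 1(ii) gives (3).

The fixed points in the edge state have the distinct dominant eigenvalues $1+\epsilon\ell$. All other pairs are separated because $f\in\mathcal O_l$ for all $l\ge1$. Hence $\Pi$ is injective on the edge state.

(ii) The geodesic flow on the unit tangent bundle $X$ of a compact hyperbolic surface is topologically mixing, has no fixed points, and has entropy one (Katok and Hasselblatt, 1995). Embed $X$ in $\mathbb R^7$ and extend the generator of the flow to a smooth field $g$. Fix $\epsilon$ and the field $F_\epsilon$ on $\mathbb R^8$ from part (i), with $\ell=0$. For $n=8N$ and $x=(x^1,\dots,x^N)$, put
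$$F(x)=\big(F_\epsilon(x^1),\dots,F_\epsilon(x^N)\big)+Qx .$$
On $X^N$ the last term vanishes, so the flow there is a product of mixing flows, and $DF\,\mathbf 1=2\cdot\mathbf 1$. Choose $x_0\in X^N$ whose $\omega$-limit set is $X^N$. Lemma C.1 and Theorem 1 give a switch with
$$h_{\rm top}(\Omega_1)=\epsilon N,\qquad \Lambda(\Omega_1)=2 .$$

Suppose that a switch with $n'$ species and dominant eigenvalue $-\beta'$ has the same switching function near $\tau_c$. Its spacing function is $t\mapsto k_1\,y(k_1t)$, with $k_1=\beta'/\beta$. This multiplies both $h_{\rm top}$ and $\Lambda$ by $k_1$ and leaves their ratio unchanged. Theorem 1(iii) then yields $n'\ge1+\epsilon n/16$, which proves the claim with $c=\epsilon/16$. ∎
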